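\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{Minimax estimation for the exponential Radon transform, uniformly in the attenuation: the exact constant and two thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function of Sobolev smoothness $\beta$ from $n$ noisy random samples of its exponential Radon transform. Abhishek found the minimax rates for a fixed attenuation $\mu$ and $\beta>1$. We find the exact asymptotic constant of the integrated risk under Gaussian noise, for every $\beta>0$, and we determine how the risk depends on $\mu$. The exact formula holds until $|\mu|$ reaches $\frac{2\beta+1}{4}\log(n\log n)$, and fails afterwards. For $|\mu|\le c\log n$ with $c<\frac{2\beta+3}{4}$ we obtain the order of both the integrated and the pointwise risk, with no logarithmic gap. For $|\mu|\ge c\log n$ with $c>\frac{2\beta+3}{4}$ no estimator is uniformly consistent.
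\end{abstract}

\section{Introduction}
Let $f$ be supported in the unit disc $B\subset\R^2$ and let $\mu$ be real. The exponential Radon transform (ERT) of $f$ is
\begin{equation}\label{ert}
T_\mu f(\theta,s)=\int_\R e^{\mu t}f(s\theta+t\theta^\perp)\,dt,\qquad \theta\in\mathrm S^1,\ s\in\R .
\end{equation}
It describes single photon emission tomography in a uniformly absorbing body, and $T_0$ is the classical Radon transform.

Inversion from exact data is well understood. Tretiak and Metz \cite{TM} gave a filtered backprojection formula, see also \cite{Nat}, and Novikov \cite{Nov} treated variable attenuation. Metz and Pan \cite{MP} observed that the data determine each circular harmonic of $f$ in two ways, and that the two can be combined so as to reduce noise. We use their combination in Section 3.

The minimax theory for $T_0$ goes back to Johnstone and Silverman \cite{JS} and to Korostel\"ev and Tsybakov \cite{KT}. Exact constants, in the spirit of Pinsker \cite{Pin}, are known for $T_0$ over analytic classes \cite{Cav} and over ellipsoids built from a singular value decomposition \cite{CT,HH}. For direct observations, Allard and B\"olcskei \cite{AB} express such constants as integrals over phase space. For the ERT, Abhishek \cite[Theorems 3--6]{Abh} showed that a kernel estimator has the optimal rates $n^{-(2\beta-2)/(2\beta+1)}$ for the pointwise risk and $n^{-2\beta/(2\beta+3)}$ for the integrated risk, when $\beta>1$. Abhishek and Arya \cite{AA} then treated pointwise adaptation to $\beta$. In these two papers, which are the closest to ours, $\mu$ is fixed and the constants are not identified. The constants in their upper bounds grow exponentially with $|\mu|$.

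Here we keep the model of \cite{Abh} and find the minimax risk as a function of both $n$ and $\mu$; see Theorem \ref{main}. For fixed $\mu$ and Gaussian noise we obtain the exact constant of the integrated risk. It depends on $\mu$ only through $\int_B\sech(2\mu x_1)\,dx$, and so it \emph{decreases} with $|\mu|$. For $|\mu|=c\log n$ the minimax integrated risk is of order
\[
\begin{cases}
(n\log n)^{-2\beta/(2\beta+3)}, & 0<c\le\frac{2\beta+1}{4},\\[2pt]
n^{4\beta c/(2\beta+3)}(n\log n)^{-\beta}, & \frac{2\beta+1}{4}<c<\frac{2\beta+3}{4},\\[2pt]
1, & c>\frac{2\beta+3}{4}.
\end{cases}
\]
Two effects compete. An oscillation of $f$ at $x$ in the direction $\theta$ is seen twice, with weights $e^{\pm\mu x\cdot\theta^\perp}$, and this multiplies the information by $\cosh(2\mu x\cdot\theta^\perp)$. On the other hand, oscillations near $\partial B$ that are too fine for $n$ lines to resolve are magnified by $e^{|\mu|}$ and act as a second source of noise. Much of our work goes into showing that no estimator can remove this noise.

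Section 2 fixes the model and states the main theorem. Section 3 contains a reconstruction formula and other facts about noiseless data. The estimator is built in Section 4. In Section 5 we prove upper bounds for its risk, followed by matching lower bounds for all estimators.

\section{Mathematical set-up and definitions}
Write $B_b=\{|x|\le b\}$, $B=B_1$, $\widetilde f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and
$\|f\|_{H^\gamma}^2=(2\pi)^{-2}\int(1+|\xi|^2)^\gamma|\widetilde f|^2d\xi$.
Fix $\beta>0$ and $L>0$. The class $H(\beta,L)$ consists of the real functions with the following two properties.

\noindent\textbf{Assumption 1 (A1):} $f$ is supported in $B$.

\noindent\textbf{Assumption 2 (A2):} $\int(1+|\xi|^2)^\beta|\widetilde f|^2d\xi\le L$, that is, $\|f\|_{H^\beta}^2\le Q:=L/4\pi^2$.

\noindent The space of real $H^\gamma$ functions supported in $B$ is denoted by $\cH^\gamma$.

Put $\theta=\theta(\phi)=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$. On $Z=\mathrm S^1\times[-1,1]$ let $d\nu=d\phi\,ds/4\pi$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. We observe $(z_i,Y_i)$, $1\le i\le n$, where
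\begin{equation}\label{model}
Y_i=T_\mu f(z_i)+\epsilon_i .
\end{equation}
The design points $z_i=(\theta_i,s_i)$ are i.i.d.\ with law $\nu$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $n$ or $\mu$. Since the design is random, it is enough that $T_\mu f$ is defined almost everywhere.

\begin{definition}
The minimax pointwise risk (for $\beta>1$) and the minimax integrated risk (for $\beta>0$) are
\[
r_{n,1}(\mu)=\inf_{\hat f}\sup_{f\in H(\beta,L)}\sup_{x\in B}E_f\big(\hat f(x)-f(x)\big)^2,\qquad
r_{n,2}(\mu)=\inf_{\hat f}\sup_{f\in H(\beta,L)}E_f\|\hat f-f\|_2^2 .
\]
The infima run over all estimators, which may depend on $\mu,\beta,L$ and the law of the noise.
\end{definition}

\begin{definition}
We set
\[
m=\max(1,|\mu|),\qquad N=nm,\qquad \Delta=e^{2|\mu|}N^{-\beta-1/2},\qquad A(\mu)=\int_B\sech(2\mu x_1)\,dx ,
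\]
\[
c_*=\frac{2\beta+3}{4},\qquad
P(v)=\frac{2\beta+3}{3}\,Q^{\frac{3}{2\beta+3}}\Big(\frac{\beta\,v}{2\pi(\beta+3)(2\beta+3)}\Big)^{\frac{2\beta}{2\beta+3}} .
\]
\end{definition}
Note that $A(\mu)\asymp1/m$. The quantity $\Delta$ measures the second source of noise mentioned above.

\begin{theorem}\label{main}
Let the noise have finite Fisher information. Let $\beta>0$ in the statements on $r_{n,2}$ and $\beta>1$ in those on $r_{n,1}$.
\begin{enumerate}
\item[(i)] If $0<c<c_*$, then for large $n$, uniformly in $|\mu|\le c\log n$,
\[
r_{n,1}(\mu)\asymp n^{-\frac{2\beta-2}{2\beta+1}}+\Big(\frac{\Delta}{n}\Big)^{\frac{\beta-1}{\beta+1}},\qquad
r_{n,2}(\mu)\asymp\Big(\frac{1+\Delta}{N}\Big)^{\frac{2\beta}{2\beta+3}} .
\]
\item[(ii)] If $c>c_*$, then $\liminf_{n\to\infty}\inf_{|\mu|\ge c\log n}r_{n,j}(\mu)>0$ for $j=1,2$.
\item[(iii)] If the noise is Gaussian and $\mu=\mu_n$ is any real sequence, then
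\[
\frac{r_{n,2}(\mu)}{P(\sigma^2A(\mu)/n)}\longrightarrow
\begin{cases}1&\text{if }\Delta\to0,\\ \infty&\text{if }\Delta\to\infty.\end{cases}
\]
\end{enumerate}
\end{theorem}
The two cases in (iii) mean that $|\mu_n|-\frac{2\beta+1}{4}\log(n\log n)$ tends to $-\infty$ or to $+\infty$. The first includes every fixed $\mu$. For fixed $\mu$, part (i) gives the rates of \cite{Abh}.

Because $T_{-\mu}f(\theta,s)=T_\mu f(-\theta,-s)$, we assume from now on that $\mu\ge0$. Constants never depend on $n$, $\mu$ or $f$, and statements involving $n$ are made for large $n$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-j})$ for every $j$. We write $\bar c$ for an arbitrary fixed positive number. We also fix a smooth real function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

\section{A two-sided reconstruction in the deterministic setting}
For $R\ge1$ let $\Lambda(\omega)=(1-(\omega/R)^\beta)_+$ be Pinsker's filter, and define $f_R$ by $\widetilde{f_R}(\xi)=\Lambda(|\xi|)\widetilde f(\xi)$. For $\omega>0$ define $a=a(\omega)\ge0$ and $\tau=\tau(\omega)$ by $\mu=\omega\sinh a$ and $\tau=\omega\cosh a$. Put $\Gamma(y)=e^{-y}/\cosh2y$, and let $J_k$ be the Bessel functions. For $x=r\theta(\varphi)$ and $z=(\theta(\phi),s)$ set
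\begin{equation}\label{kernel}
K_z(x)=\frac1{2\pi}\int_0^R\Lambda(\omega)\sum_{k\in\Zb}i^kJ_k(\omega r)e^{ik(\varphi-\phi)}
\Big[\Gamma(ka)e^{-i\tau s}+(-1)^k\Gamma(-ka)e^{i\tau s}\Big]\omega\,d\omega .
\end{equation}
The terms $k$ and $-k$ are conjugate, so $K_z$ is real.

\begin{theorem}\label{recon}
For $f\in L^2(B)$ we have $f_R(x)=\int_ZK_z(x)T_\mu f(z)\,d\nu(z)$. If $R\ge m^2$, then for all $x\in B$ and $z\in Z$,
\begin{equation}\label{kbounds}
|K_z(x)|\le CR^2,\qquad \int K_z(x)^2d\nu(z)\le CR^3,\qquad \|K_z\|_{L^2(B)}^2\le CR^3/m,
\end{equation}
and
\begin{equation}\label{ksharp}
\int\|K_z\|^2_{L^2(B)}d\nu(z)\le\Big(1+\frac{Cm^2}{R}\Big)\frac{\beta^2A(\mu)R^3}{3\pi(\beta+3)(2\beta+3)} .
\end{equation}
\end{theorem}
\begin{proof}
Write $\widetilde f(\omega\theta(\phi))=\sum_kF_k(\omega)e^{ik\phi}$, which is an entire function of $\phi$. The Fourier transform of $T_\mu f$ in $s$, at $\pm\tau$, is $\widetilde f(\pm\tau\theta+i\mu\theta^\perp)=\widetilde f(\pm\omega\theta(\phi\pm ia))$. Its Fourier coefficients $G_k(\pm\tau)=2\int T_\mu f\,e^{-ik\phi\mp i\tau s}d\nu$ are therefore
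\[
G_k(\tau)=e^{-ka}F_k(\omega),\qquad G_k(-\tau)=(-1)^ke^{ka}F_k(\omega).
\]
Hence $2F_k=\Gamma(ka)G_k(\tau)+(-1)^k\Gamma(-ka)G_k(-\tau)$, as in \cite{MP}. Inserting this in
$f_R(x)=\frac1{2\pi}\int\Lambda\sum_ki^kJ_k(\omega r)e^{ik\varphi}F_k\,\omega\,d\omega$ proves the formula.

The function $\Gamma$ is a Schwartz function, and $\sum_ki^kJ_k(y)e^{ik\alpha}=e^{iy\cos\alpha}$. Thus
\[
\sum_ki^kJ_k(y)e^{ik\alpha}\Gamma(\pm ka)=\frac1{2\pi}\int\widetilde\Gamma(\eta)e^{iy\cos(\alpha\pm a\eta)}d\eta
\]
is bounded. This gives the first inequality in \eqref{kbounds}.

Next use $\omega\,d\omega=\tau\,d\tau$, enlarge the range of $s$ to $\R$, and apply Plancherel's theorem in $(\phi,s)$. Since $\Gamma(y)^2+\Gamma(-y)^2=2\sech2y$,
\begin{equation}\label{planch}
\int K_z(x)^2d\nu\le\frac1{2\pi}\int_0^R\Lambda^2\,\Sigma(\omega,x)\,\tau\omega\,d\omega,\qquad
\Sigma(\omega,x)=\sum_kJ_k(\omega r)^2\sech(2ka)\le1 .
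\end{equation}
As $\tau\le\omega+\mu$, the second inequality follows.

For the third, $|J_k(y)|\le(y/2)^{|k|}/|k|!\le2^{-|k|}$ when $0\le y\le R$ and $|k|>3R$. These $k$ contribute $O(1)$ to $K_z$ on $B$. To the other terms we apply Plancherel's theorem in $x\in\R^2$, together with $\Gamma(y)\le2e^{-|y|}$ and $a\ge\mu/2R$. Their sum has squared norm at most $C\int_0^R\sum_{|k|\le3R}e^{-|k|\mu/R}\omega\,d\omega\le CR^3/m$.

Finally, $\sech v=\int e^{ivy}p(y)dy$ with $p(y)=\frac12\sech(\pi y/2)$, and Neumann's addition formula states that $\sum_kJ_k(y)^2e^{ik\alpha}=J_0(2y\sin\frac\alpha2)$. In terms of the Lipschitz function $\Theta(u)=\int_BJ_0(u|x|)dx=\int_Be^{iux_1}dx$ we get
\[
\int_B\Sigma(\omega,x)dx=\int\Theta(2\omega\sin ay)\,p(y)dy,\qquad A(\mu)=\int\Theta(2\omega y\sinh a)\,p(y)dy .
\]
For $\omega\ge\mu$ we have $a\le\mu/\omega\le1$, so these integrals differ by $O(\omega a^3)=O(\mu^3/\omega^2)$. For $\omega<\mu$ we use $\Sigma\le1$. By \eqref{planch}, the left side of \eqref{ksharp} is at most
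\[
\frac{A(\mu)}{2\pi}\int_0^R\Lambda^2\omega^2d\omega+C\big(A(\mu)\mu R^2+\mu^3R\big).
\]
Since $\int_0^R\Lambda^2\omega^2d\omega=\frac{2\beta^2R^3}{3(\beta+3)(2\beta+3)}$ and $A(\mu)\asymp1/m$, this proves \eqref{ksharp}.
\end{proof}

The kernel has no factor $e^{\mu}$, but the data do. To deal with this we need two estimates for the transforms
\[
R_wf(\theta,s)=\int w(t)f(s\theta+t\theta^\perp)dt,\qquad R_w^\sharp G(x)=\int_0^{2\pi}w(x\cdot\theta^\perp)G(\theta,x\cdot\theta)d\phi,
\]
where $w$ is a Schwartz function. On $\mathrm S^1\times\R$, a tilde is the Fourier transform in $s$, the dual variable $\tau$ now runs over $\R$, and $\|\cdot\|$ is the $L^2$ norm. Fourier inversion of $w$ gives
\begin{equation}\label{slice}
\widetilde{R_wf}(\theta,\tau)=\frac1{2\pi}\int\widetilde w(\lambda)\,\widetilde f(\tau\theta-\lambda\theta^\perp)\,d\lambda .
\end{equation}

\begin{Lemma}\label{weighted}
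Let $\gamma\ge0$, $M\ge1$, and let $j\ge\gamma+\frac12$ be an integer. With $C$ depending only on $\gamma$ and $j$,
\begin{align}
\big\||\tau|^{\gamma+1/2}\widetilde{R_wf}\big\|&\le C\|\widetilde w\|_{L^1}\|f\|_{H^\gamma},\label{forward}\\
\|R_w^\sharp\partial_sG\|_{H^\gamma}&\le CM^{\gamma+1/2}\big(\|G\|+M^{-j}\|\partial_s^jG\|\big)\int|\widetilde w(\lambda)|(1+|\lambda|/M)^\gamma d\lambda .\label{backward}
\end{align}
\end{Lemma}
\begin{proof}
For fixed $\lambda$, the map $(\phi,\tau)\mapsto\xi=\tau\theta-\lambda\theta^\perp$ covers $\{|\xi|>|\lambda|\}$ twice, with $d\xi=|\tau|d\tau d\phi$ and $|\xi|^2=\tau^2+\lambda^2$. Minkowski's inequality in \eqref{slice} gives \eqref{forward}. For a test function $f$, the same substitution and the Cauchy--Schwarz inequality bound $|\int fR_w^\sharp\partial_sG|=|\iint\partial_sG\,R_wf|$ by
\[
C\|f\|_{H^{-\gamma}}\int|\widetilde w(\lambda)|\Big(\iint|\tau|(1+\tau^2+\lambda^2)^\gamma|\widetilde G|^2d\tau d\phi\Big)^{1/2}d\lambda .
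\]
Now use $1+\tau^2+\lambda^2\le(1+\lambda^2/M^2)(M^2+\tau^2)$.
\end{proof}

The next lemma says that $T_\mu f$ is concentrated along one edge of the familiar bow-tie spectrum of a sinogram \cite[Chapter III]{Nat}. Regard $Z$ as a torus, with $s$ taken modulo $2$. For $M\ge m^4$ let $\mathcal E_M$ be the span of the functions $e^{i(k\phi+\tau s)}$ with
\[
k\in\Zb,\qquad\tau\in\pi\Zb,\qquad|\tau|\le M,\qquad|k+\tau|\le M/m .
\]
Then $\dim\mathcal E_M\le6M^2/m$.

\begin{Lemma}\label{approx}
If $f\in H(\beta,L)$ and $M\ge m^4$, the distance in $L^2(\nu)$ from $T_\mu f$ to $\mathcal E_M$ is at most $Ce^\mu M^{-\beta-1/2}$.
\end{Lemma}
\begin{proof}
For a Schwartz function $W$ let $S_W=R_w$ with $w(t)=W(m(1-t))$. Then $\|\widetilde w\|_{L^1}=\|\widetilde W\|_{L^1}$. We have $T_\mu f=e^\mu\chi(s)S_Wf$ for a $W$ that lies in a bounded set of Schwartz functions. Indeed, for $\mu\ge1$ take a fixed $W$ equal to $e^{-y}$ on $y\ge0$, and for $\mu<1$ take $W(y)=e^{-\mu y}\chi(y-1)$.

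Split $f=f_0+f_1$ with $\widetilde f_0=\widetilde f\,1_{|\xi|\le M}$. By A1 and A2, $|\widetilde f|\le C$. We claim that
\begin{equation}\label{split}
\|S_Wf_1\|\le CM^{-\beta-1/2},\qquad\|\partial_s^jS_Wf_0\|\le C_jM^{(j-\beta-1/2)_+},
\end{equation}
uniformly on bounded sets of $W$. For $f_1$, the range $|\tau|\ge M/2$ is covered by \eqref{forward}. If $|\tau|<M/2$, only $|\lambda|>M/2$ contributes to \eqref{slice}, which is then $O((m/M)^i)=O(M^{-3i/4})$ for every $i$. For $f_0$, the expression \eqref{slice} is bounded, which handles $|\tau|\le1$. For $|\tau|>1$ use \eqref{forward} with $\gamma=\max(\beta,j-\frac12)$.

Let $X=m(\partial_\phi+\partial_s)$. On the function $f_0(s\theta+t\theta^\perp)$ we have $\partial_\phi=s\partial_t-t\partial_s$. An integration by parts in $t$ gives
\[
XS_Wf_0=m^2s\,S_{W'}f_0+\partial_sS_{yW}f_0 .
\]
Fix an integer $p\ge2\beta+1$. By induction, $X^p(\chi S_Wf_0)$ and $\partial_s^p(\chi S_Wf_0)$ are sums of boundedly many terms $m^i\chi_*(s)\partial_s^jS_{W_*}f_0$ with $0\le i\le2(p-j)$. Here $\chi_*$ is bounded and $W_*$ lies in a bounded set. Since $m^2\le M^{1/2}$, \eqref{split} bounds the norm of each term by
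\[
CM^{(p-j)/2+(j-\beta-1/2)_+}\le CM^{p-\beta-1/2}.
\]
Now periodize $\chi S_Wf_0$ and $\chi S_Wf_1$ in $s$ with period $2$. This commutes with $X$ and $\partial_s$ and increases norms by at most a constant factor. The two periodized functions add up to $e^{-\mu}T_\mu f$ on $Z$. At each frequency outside $\mathcal E_M$, the symbol of $X$ or of $\partial_s$ exceeds $M$ in modulus. So the first function is within $CM^{-\beta-1/2}$ of $\mathcal E_M$, and the second has norm at most $CM^{-\beta-1/2}$.
\end{proof}

\section{A two-stage estimator for the class $H(\beta,L)$}
Let $\mu\le\bar c\log n$ and $g=T_\mu f$. The variance of the plain average of $K_{z_i}(x)Y_i$ involves $g^2$, which can be exponentially large in $\mu$. We therefore spend part of the sample on a pilot estimate of $g$, and apply the kernel to the residuals. The pilot is the multilevel Monte Carlo scheme of Krieg \cite{Kri}, run on noisy data with the spaces $\mathcal E_M$.

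Fix $0<q\le2^{-2\beta-2}$. Put $M_j=2^jm^4$ and $n_j=\lceil6M_j^2/(mq)\rceil$. Let $j_*$ be the largest index with $n_1+\dots+n_{j_*}\le qn$. Then $M_{j_*}\asymp q\sqrt N$. Choose disjoint blocks $\mathcal D_1,\dots,\mathcal D_{j_*}$ of indices, of sizes $n_j$. The remaining indices form a set $\mathcal D'$ of size $n'\ge(1-q)n$. Let $\Pi_j(z-z')$ be the kernel of the orthogonal projection of $L^2(\nu)$ on $\mathcal E_{M_j}$. It is real. Starting from $\hat g_0=0$, define
\[
\hat g_j(z)=\hat g_{j-1}(z)+\frac1{n_j}\sum_{i\in\mathcal D_j}\Pi_j(z-z_i)\big(Y_i-\hat g_{j-1}(z_i)\big),\qquad\hat g=\hat g_{j_*}.
\]
Our estimator vanishes outside $B$, and for $x\in B$ it is
\begin{equation}\label{estimator}
f_n^*(x)=\int K_z(x)\hat g(z)\,d\nu(z)+\frac1{n'}\sum_{i\in\mathcal D'}K_{z_i}(x)\big(Y_i-\hat g(z_i)\big).
\end{equation}

\begin{theorem}\label{variance}
For $f\in H(\beta,L)$ and $x\in B$ we have $E_ff_n^*(x)=f_R(x)$ and
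\[
\operatorname{Var}_ff_n^*(x)\le\frac1{(1-q)n}\int K_z(x)^2\big[(1+2q)\sigma^2+\delta_f(z)\big]d\nu(z),
\]
where $\delta_f\ge0$ does not depend on $x$ and $\int\delta_f\,d\nu\le C_q\Delta$.
\end{theorem}
\begin{proof}
Given $\hat g$, Theorem \ref{recon} shows that $f_n^*(x)$ has mean $f_R(x)$. Its conditional variance is at most $\frac1{n'}\int K_z(x)^2[\sigma^2+(\hat g-g)^2(z)]d\nu$. It remains to bound $E(\hat g-g)^2(z)$.

The spaces $\mathcal E_{M_j}$ are nested. So, given the earlier blocks, the mean of $\hat g_j$ is the projection of $g$ on $\mathcal E_{M_j}$. Also $\|\Pi_j\|_\nu^2=\dim\mathcal E_{M_j}\le qn_j$. Therefore
\begin{equation}\label{recursion}
E\|\hat g_j-g\|_\nu^2\le\operatorname{dist}(g,\mathcal E_{M_j})^2+q\big(E\|\hat g_{j-1}-g\|_\nu^2+\sigma^2\big).
\end{equation}
By linearity $\hat g=\hat g'+\hat g''$, where $\hat g'$ is computed from the values $g(z_i)$ and $\hat g''$ from the errors $\epsilon_i$. Given the design, $\hat g''$ has mean zero. Hence $E(\hat g-g)^2(z)=\delta_f(z)+E\hat g''(z)^2$, where $\delta_f=E(\hat g'-g)^2$.

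Apply \eqref{recursion} with $g=0$ to get $E\|\hat g''\|_\nu^2\le2q\sigma^2$. The law of $\hat g''$ is invariant under translations of the torus $Z$. Thus $E\hat g''(z)^2\le2q\sigma^2$ for every $z$.

Apply \eqref{recursion} with $\sigma=0$, and use Lemma \ref{approx} and $\|g\|_\nu\le Ce^\mu$. Since $q2^{2\beta+1}\le\frac12$, we get
$\int\delta_f\,d\nu\le Ce^{2\mu}(M_{j_*}^{-2\beta-1}+q^{j_*})$.
Finally $q^{j_*}\le(m^4/M_{j_*})^{2\beta+2}\le M_{j_*}^{-2\beta-1}$ for large $n$, and $M_{j_*}\asymp q\sqrt N$.
\end{proof}

\section{Optimality of the estimator}
We start with the upper bounds. Since $1-\Lambda(|\xi|)=\min(1,|\xi|/R)^\beta$, Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{bias}
\|f_R-f\|_2^2\le QR^{-2\beta},\qquad\text{and}\qquad\|f_R-f\|_\infty\le CR^{1-\beta}\quad\text{if }\beta>1 .
\end{equation}
If $\mu\le c\log n$ with $c<c_*$, then $\Delta\le n^{1-2(c_*-c)}$. So each $R$ chosen in the next two proofs exceeds a fixed positive power of $n$, and $m^2/R\to0$.

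\begin{theorem}\label{ub1}
Let $\beta>1$, $c<c_*$ and $\mu\le c\log n$. For a suitable $R$,
\[
\sup_{f\in H(\beta,L)}\sup_{x\in B}E_f(f_n^*(x)-f(x))^2\le C\Big[n^{-\frac{2\beta-2}{2\beta+1}}+(\Delta/n)^{\frac{\beta-1}{\beta+1}}\Big].
\]
\end{theorem}
\begin{proof}
By \eqref{bias}, \eqref{kbounds} and Theorem \ref{variance}, the risk is at most $C(R^{2-2\beta}+R^3/n+R^4\Delta/n)$. Take $R=\min\{n^{1/(2\beta+1)},(n/\Delta)^{1/(2\beta+2)}\}$.
\end{proof}

\begin{theorem}\label{ub2}
Let $\beta>0$, $c<c_*$ and $\mu\le c\log n$. For a suitable $R$,
\[
\sup_{f\in H(\beta,L)}E_f\|f_n^*-f\|_2^2\le C\big((1+\Delta)/N\big)^{\frac{2\beta}{2\beta+3}} .
\]
If $\Delta\to0$, then for suitable $R$ and $q$ the left side is at most $(1+o(1))P(\sigma^2A(\mu)/n)$.
\end{theorem}
\begin{proof}
Put $v=\sigma^2A(\mu)/n\asymp1/N$. By \eqref{bias} and Theorems \ref{recon} and \ref{variance}, the risk is at most
\[
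QR^{-2\beta}+\Big(\frac{1+2q}{1-q}+o(1)+C_q\Delta\Big)\frac{\beta^2\,vR^3}{3\pi(\beta+3)(2\beta+3)} .
\]
The choice $R=(N/(1+\Delta))^{1/(2\beta+3)}$ proves the first claim. For the second take
\begin{equation}\label{Rdef}
R^{2\beta+3}=\frac{2\pi(\beta+3)(2\beta+3)Q}{\beta v}.
\end{equation}
Then the last fraction in the risk bound equals $\frac{2\beta}{3}QR^{-2\beta}$, and $\frac{2\beta+3}{3}QR^{-2\beta}=P(v)$. The upper limit of the risk divided by $P(v)$ is thus at most $(1+2q)/(1-q)$ for each fixed $q$. Let $q=q_n\to0$ slowly enough.
\end{proof}

For the lower bounds we add one assumption.

\noindent\textbf{Assumption on the noise (B1):} The errors have a density $p_\epsilon$ with $\sqrt{p_\epsilon}\in H^1(\R)$. We write $\cI=4\|(\sqrt{p_\epsilon})'\|_2^2$ for its Fisher information.

\noindent For Gaussian noise $\cI=\sigma^{-2}$. The Kullback condition imposed in \cite{Abh} implies this assumption, because the Kullback distance dominates the squared Hellinger distance.

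Our priors have two parts: a signal, and a random function that hides the signal on the observed lines.

\begin{definition}
A \emph{mask} is a Hilbert--Schmidt operator $V:\ell^2\to\cH^{\beta+1}$ whose Hilbert--Schmidt norm as an operator into $\cH^\beta$ is at most $1$, and all of whose values vanish on $B_{1/2}$. For a smooth $u$ supported in $B$, put
\[
\cJ_V(u)=\min_{\mathbf a\in\ell^2}\Big\{\|\mathbf a\|^2+\cI\sum_{i=1}^n\big(T_\mu(u-V\mathbf a)(z_i)\big)^2\Big\}.
\]
\end{definition}
The mask does not depend on the design, but the minimizer $\mathbf a$ does. The values of $V$ are continuous functions, so the point evaluations make sense. For the mask $V=0$ we have $E\cJ_0(u)=n\cI\|T_\mu u\|_\nu^2$.

\begin{Lemma}\label{trees}
Let $V$ be a mask and let $u_1,u_2,\dots$ be finitely many smooth functions supported in $B$. Let $\ell_j$ be bounded linear functionals on $\cH^\beta$ with $\ell_j(u_k)=\delta_{jk}$ and $\ell_j\circ V=0$. Let $v_j>0$ and $0<\vartheta\le1$. Suppose that the function in \eqref{model} is
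\begin{equation}\label{prior}
F=\sum_j\sqrt{v_j}\,\zeta_ju_j+\vartheta V\zeta',
\end{equation}
where all coordinates of $\zeta,\zeta'$ are independent standard normal variables, independent of the design and the noise. Then every estimator $\hat\ell_j$ satisfies
\[
E\big(\hat\ell_j-\ell_j(F)\big)^2\ge E\big[(v_j^{-1}+\vartheta^{-2}\cJ_V(u_j))^{-1}\big].
\]
\end{Lemma}
\begin{proof}
We use the van Trees inequality \cite{GL}: if a real parameter has a normal prior of variance $v$ and the data have Fisher information $I$, the Bayes risk is at least $(v^{-1}+I)^{-1}$.

Condition on the design and let $\mathbf a$ attain $\cJ_V(u_j)$. Let $\mathbf b$ be the vector with entry $v_j^{-1/2}$ in the place of $\zeta_j$, with $-\mathbf a/\vartheta$ in the place of $\zeta'$, and with zeros elsewhere. Write $(\zeta,\zeta')=t\mathbf b+\zeta''$, where $t\sim N(0,\|\mathbf b\|^{-2})$ is independent of $\zeta''$. Condition on $\zeta''$ as well. Up to known terms, $F$ is then $t(u_j-V\mathbf a)$ and $\ell_j(F)$ is $t$. The information on $t$ is $I=\cI\sum_i(T_\mu(u_j-V\mathbf a)(z_i))^2$, and $\|\mathbf b\|^2+I\le v_j^{-1}+\vartheta^{-2}\cJ_V(u_j)$.
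\end{proof}

To pass from Gaussian priors to the class $H(\beta,L)$ we use the standard concentration bounds. If $F$ is a centred Gaussian element of a Hilbert space, $E\|F\|^2=t_1^2$, and its covariance operator has norm $t_2^2$, then
\begin{equation}\label{conc}
\Pr(\|F\|>t_1+t)\le e^{-t^2/2t_2^2},\qquad t_2\le t_1,\qquad E\|F\|^4\le3t_1^4 .
\end{equation}

\begin{Lemma}\label{single}
Let $V$ be a mask and let $\ell$ be a bounded linear functional on $\cH^\beta$ with $\ell\circ V=0$. Suppose that a smooth $u$ supported in $B$ satisfies $\|u\|_{H^\beta}\le C_1$ and $\Pr(\cJ_V(u)\le C_1)\ge\frac12$. Then every estimator satisfies $\sup_{f\in H(\beta,L)}E_f(\hat\ell-\ell(f))^2\ge c_1\ell(u)^2$, where $c_1>0$ depends only on $C_1$ and $L$.
\end{Lemma}
\begin{proof}
Rescale $\ell$ so that $\ell(u)=1$. Take $F=\vartheta(\zeta_1u+V\zeta')$, and let $\hat\ell'$ be $\hat\ell$ truncated to $[-1,1]$. By Lemma \ref{trees}, the Bayes risk of $\hat\ell'$ is at least $\vartheta^2/(2+2C_1)$. On the event $\{|\ell(F)|\le1,\ F\in H(\beta,L)\}$ truncation does not increase the loss, so this event contributes at most the maximum risk of $\hat\ell$. By \eqref{conc} and the Cauchy--Schwarz inequality, its complement contributes at most $Ce^{-c'/\vartheta^2}$. Fix $\vartheta$ small.
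\end{proof}

We now construct the mask. The first step is to realize certain plane waves as the data of functions that live in a layer of thickness about $d$ near $\partial B$. Let
\begin{equation}\label{params}
\mu\le\bar c\log n,\qquad(\bar c\log n)^{-1}\le d\le\tfrac1{20},\qquad M=\sqrt{n/d}.
\end{equation}
Fix a real $\kappa\in C_c^\infty((1,9))$ that equals $1$ near $[2,8]$. Put
\[
w(t)=e^{-\mu t}\kappa\Big(\frac{1-t}{d}\Big),\qquad w_1(t)=e^{\mu t}\chi(t),\qquad
\cB=\frac1{2\pi i}R_w^\sharp\partial_s,\qquad\cS=R_{w_1}\cB .
\]
Let $e_{kl}=e^{i(k\phi+ls)}$ and $\mathcal C=\{(k,l)\in\Zb^2:l\ge M/2,\ 2d\le(k+l)/l\le8d\}$.

\begin{Lemma}\label{wave}
Uniformly in $(k,l)\in\mathcal C$, we have $\sup_Z|\cS e_{kl}-e_{kl}|\le Ce^{-2\mu(1-8d)}$.
\end{Lemma}
\begin{proof}
Let $t_0=-k/l\in[1-8d,1-2d]$. Writing the angle in $R_w^\sharp$ as $\phi+\alpha$ gives
\[
\cS e_{kl}(\theta,s)=\frac{l\,e^{ik\phi}}{2\pi}\iint e^{il\Phi}\mathcal A\,d\alpha\,dt,
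\]
where, with $t'=t\cos\alpha-s\sin\alpha$,
\[
\Phi=-t_0\alpha+s\cos\alpha+t\sin\alpha,\qquad\mathcal A=\chi(t)\,\kappa\Big(\frac{1-t'}{d}\Big)e^{\mu(t-t')} .
\]
The integrand is periodic in $\alpha$. The critical points are $(\alpha,t)=(0,t_0)$ and $(\pi,-t_0)$. Both have Hessian determinant $-1$, and both cut-offs equal $1$ near them.

We use stationary phase in the following form \cite[Theorems 7.7.1, 7.7.5, Lemma 7.7.3]{Hor}. The $j$-th term at a critical point is $l^{-1-j}$ times a differential operator of order $2j$ applied to $\mathcal A$. The remainder after $j$ terms is at most $C_jl^{-j}\|\mathcal A\|_{C^{2j}}$. The constants are uniform for $(s,t_0)$ in a compact set. For the phase $vy$ on $\R^2$, the $j$-th term is $\frac{2\pi}{l}\frac{(i/l)^j}{j!}\partial_v^j\partial_y^j$ applied to the amplitude at the origin.

Here $\|\mathcal A\|_{C^j}\le C_jn^{C}(\log n)^j$, with an exponent $C$ independent of $j$, and $l\ge\sqrt n$. Since $e^{-2\mu}\ge n^{-2\bar c}$, the remainder after a fixed large number of terms is $O(l^{-1}e^{-2\mu})$. At $(\pi,-t_0)$ the derivatives of $\mathcal A$ of order $j$ are $O(m^je^{-2\mu t_0})$. So this point contributes $O(l^{-1}e^{-2\mu t_0})$ to the integral.

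Near $(0,t_0)$ use the coordinates $v=\sin\alpha$ and $y=t+(s(\cos\alpha-1)-t_0\alpha)/\sin\alpha$. Then $\Phi=s+vy$. Since $t-t'=t(1-\cos\alpha)+s\sin\alpha$, the amplitude near the origin, Jacobian included, has the form
\[
\mathcal A_1(v)\exp\big(\mu y(1-\sqrt{1-v^2})\big),\qquad\mathcal A_1(0)=1 .
\]
Applying $\partial_y^j$ produces a factor $O(v^{2j})$. Hence every term with $j\ge1$ vanishes, and this point contributes exactly $2\pi l^{-1}e^{ils}$ to the expansion.
\end{proof}

The next lemma is the main step. It shows that for signals supported in $B_b$, a mask acts like noise of variance $D/b$.

\begin{Lemma}\label{mask}
Assume \eqref{params} and $n^{-2/5}\le b\le\sqrt d/2$. Put $D=e^{2\mu(1-10d)}M^{-2\beta-1}$ and suppose that $Db\ge n^{-2\beta}$. There is a mask $V$, of operator norm at most $C(nb)^{-1/2}$ into $\cH^\beta$, such that
\[
E\cJ_V(u)\le C\,\frac{nb}{D}\,\|T_\mu u\|_\nu^2+1
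\]
for all smooth $u$ supported in $B_b$ with $\|u\|_{C^j}\le C_jn^{1+2j/5}$ for every $j\ge0$. The constants $C_j$ affect only how large $n$ must be. If $d=1/\mu$, then $D=e^{-20}\Delta$.
\end{Lemma}
\begin{proof}
In this proof we use Fourier series of period $2\pi$ in both $\phi$ and $s$. Fix an integer $p\ge\beta+4$ and put
\[
\rho_{kl}=1+\frac{|l|}{M}+\frac{|k+l|}{Md},\qquad\Big\|\sum G_{kl}e_{kl}\Big\|_*^2=\sum\rho_{kl}^{2p}|G_{kl}|^2 .
\]
Then $\sum\rho_{kl}^{-4}\le CM^2d=Cn$. With $X_1=M^{-1}\partial_s$ and $X_2=(Md)^{-1}(\partial_\phi+\partial_s)$ we have $\|G\|_*^2\asymp\sum_{|\mathbf j|\le p}\|X^{\mathbf j}G\|_{L^2}^2$.

\emph{Step 1: the mask.} Regard complex sequences as pairs of real ones, and set
\[
V\mathbf a=\alpha_0\operatorname{Re}\cB\Big(\chi(s/b)\sum\rho_{kl}^{-p}\mathbf a_{kl}e_{kl}\Big),\qquad\alpha_0^2=\frac{c_0D}{nb}.
\]
If $V\mathbf a(x)\ne0$, then $|x\cdot\theta|\le\sqrt d$ and $1-9d<x\cdot\theta^\perp<1-d$ for some $\theta$. Hence $\frac12<|x|<1$.

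We have $w(t)=e^{-\mu}W((1-t)/d)$, where $W(y)=e^{\mu dy}\kappa(y)$ and each derivative of $W$ is $O(e^{10\mu d})$. As $Md\ge1$, the last integral in \eqref{backward} is $O(e^{-\mu(1-10d)})$. So
\[
\|\cB G\|_{H^\beta}\le CD^{-1/2}\big(\|G\|+\|X_1^{p-2}G\|\big).
\]
Since $bM\ge1$, the squared operator norm of $V$ is at most $C\alpha_0^2/D$. Its squared Hilbert--Schmidt norm is at most $C\alpha_0^2D^{-1}b\sum\rho_{kl}^{-4}\le Cc_0$. The same computation with $\gamma=\beta+1$ shows that $V$ is Hilbert--Schmidt into $\cH^{\beta+1}$. Thus $V$ is a mask when the constant $c_0$ is small.

\emph{Step 2: a rapidly oscillating function equal to $1$ on the design.} Let $\psi_1,\psi_2$ be modulated Fej\'er kernels with spectra in $[6Md,7Md]$ and $[M,2M]$. Choose them so that $\psi_j(0)=\|\psi_j\|_\infty=1$, $\|\psi_1\|_{L^1}\le C/Md$ and $\|\psi_2\|_{L^1}\le C/M$. Put $\psi(\phi,s)=\psi_1(\phi)\psi_2(s-\phi)$ and
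\[
U(z)=1-\prod_{i=1}^n\big(1-\psi(z-z_i)\big).
\]
Then $U(z_i)=1$ for all $i$, however closely the design points cluster. The spectrum of $\psi$ lies in the set $\{l\ge M,\ 3dl\le k+l\le7dl\}$. This set is closed under addition, so it also contains the spectrum of $U$.

Let $\Psi=\sum_{|\mathbf j|\le p}|X^{\mathbf j}\psi|/\mathbf j!$. By Bernstein's inequality, $\|\Psi\|_\infty\le C$ and $\|\Psi\|_{L^1}\le C/n$. By Leibniz' rule, the expression $\sum_{|\mathbf j|\le p}|X^{\mathbf j}G(z)|/\mathbf j!$ is submultiplicative in $G$. Hence $|X^{\mathbf j}U(z)|\le C\prod_i(1+\Psi(z-z_i))$ for $|\mathbf j|\le p$. By independence, this product has second moment at most $(1+C/n)^n\le C$. Consequently
\begin{equation}\label{mult}
E\|GU\|_*^2\le C\|G\|_*^2\quad\text{for every non-random smooth periodic }G .
\end{equation}

\emph{Step 3: hiding $u$.} Let $g=T_\mu u$. It vanishes for $|s|>b$, and we extend it periodically. Split $g=g_0+g_1$, where $g_0$ contains the frequencies with $|k|+|l|\le n^{9/20}$. The bounds on $u$ give $\|g\|_{C^j}\le C'_jn^{\bar c+1+2j/5}$, so $\|g_1\|_*=O(n^{-\infty})$. Since $n^{9/20}=o(Md)$, we have $\|g_0\|_*\le C\|g\|_\nu$, and the spectrum of $g_0U$ lies in $\mathcal C$.

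Put $G=gU$ and $\mathbf a_{kl}=\alpha_0^{-1}\rho_{kl}^pG_{kl}$. Then $G(z_i)=g(z_i)$ for all $i$. Since $\alpha_0^{-2}\le n^C$, \eqref{mult} gives
\begin{equation}\label{cost}
E\|\mathbf a\|^2\le CnbD^{-1}\|g\|_\nu^2+O(n^{-\infty}).
\end{equation}
On $Z$ we have $T_\mu V\mathbf a=\operatorname{Re}\cS G$. Indeed, $V\mathbf a$ is supported in $B$, and the values of $\cS G$ on $Z$ involve $G$ only for $|s|\le\sqrt5<\pi$, where $\chi(s/b)G=G$.

By the Cauchy--Schwarz inequality, every $G'$ satisfies $\sum\rho_{kl}|G'_{kl}|\le C\sqrt n\|G'\|_*$. Apply Lemma \ref{wave} to $g_0U$. To $g_1U$ apply the trivial bound $\sup_Z|\cS G'|\le Ce^{2\mu}\|G'\|_{C^1}$. This gives
\[
\sup_Z|\cS G-G|\le C\sqrt n\,e^{-2\mu(1-8d)}\|g_0U\|_*+n^C\|g_1U\|_* .
\]
Moreover $e^{-2\mu(1-8d)}\le D^{-1}n^{-\beta-1/2}$. By \eqref{mult},
\[
E\sum_i\big(T_\mu(u-V\mathbf a)(z_i)\big)^2\le Cn^{1-2\beta}D^{-2}\|g\|_\nu^2+O(n^{-\infty}).
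\]
As $Db\ge n^{-2\beta}$, this is bounded by the right side of \eqref{cost}.
\end{proof}

From here on, $u_0\ge0$ is a fixed smooth radial function supported in $B$ with $u_0(0)=1$.

\begin{theorem}\label{lb1}
Assume B1, $\beta>1$, $c<c_*$ and $\mu\le c\log n$. Then
\[
r_{n,1}(\mu)\ge c_1\Big[n^{-\frac{2\beta-2}{2\beta+1}}+(\Delta/n)^{\frac{\beta-1}{\beta+1}}\Big]
\]
for some $c_1>0$. The bound already holds for the estimation of $f(0)$.
\end{theorem}
\begin{proof}
Let $b=\max\{n^{-1/(2\beta+1)},(\Delta/n)^{1/(2\beta+2)}\}$. This is at least $n^{-1/3}$ and at most a fixed negative power of $n$. Put $u(x)=b^{\beta-1}u_0(x/b)$. Then $\|u\|_{H^\beta}\le C$, and $\|T_\mu u\|_\nu^2\le Cb^{2\beta+1}$ because $\mu b\le1$.

If $b=n^{-1/(2\beta+1)}$, take $V=0$. Then $E\cJ_V(u)\le C$. Otherwise $\Delta\ge n^{-1/3}$, which forces $\mu\ge\frac12\log n$. Lemma \ref{mask} then applies with $d=1/\mu$ and gives $E\cJ_V(u)\le Cnb^{2\beta+2}/\Delta+1\le C$. In both cases Markov's inequality and Lemma \ref{single}, with $\ell(f)=f(0)$, bound the risk below by a constant times $b^{2\beta-2}$.
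\end{proof}

\begin{theorem}\label{lb2}
Assume B1, $\beta>0$ and $\mu\le\bar c\log n$. Fix $0<\delta<1$ and put $\Delta'=\min(\Delta,n^{1-\delta})$. Then, uniformly in $\mu$ and for some $c_1>0$,
\[
\text{(a)}\quad r_{n,2}(\mu)\ge(1-o(1))\,P\Big(\frac{A(\mu)}{n\cI}\Big),\qquad\qquad
\text{(b)}\quad r_{n,2}(\mu)\ge c_1\Big(\frac{\Delta'}{N}\Big)^{\frac{2\beta}{2\beta+3}}.
\]
\end{theorem}
\begin{proof}
We put a prior of Pinsker's type on wave packets in a disc $B_b$, tuned to a noise variance $\varsigma$. For (a) take
\[
b=1,\qquad V=0,\qquad\vartheta=1,\qquad\varsigma=1/\cI,\qquad Q'=Q.
\]
For (b) we may assume $\Delta\ge1$, since otherwise (a) suffices. Then $\mu\ge\frac14\log n$. Take $d=1/\mu$, $b=\sqrt d/2$, the mask $V$ of Lemma \ref{mask}, and
\[
\vartheta^2=\min(1,Q/4),\qquad\varsigma=c'\Delta'/b,\qquad Q'=Q/2,
\]
where $c'$ is a small constant. In both cases put $A_b=\int_{B_b}\sech(2\mu x_1)dx\asymp b/m$ and $v=\varsigma A_b/n$. In case (b), $v\asymp\Delta'/N$. Define $R$ by \eqref{Rdef} with $Q'$ in place of $Q$. Then $n^{\delta'}\le R\le n^{1/3}$ for a fixed $\delta'>0$. It suffices to prove that
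\begin{equation}\label{goal}
r_{n,2}(\mu)\ge(1-o(1))\tfrac{2\beta+3}{3}Q'R^{-2\beta}.
\end{equation}

\emph{The packets.} Fix a small $\eta\in(0,\frac13)$ and put $h=R^{-1/2}$. Choose a smooth real $\varpi$, supported in the open square of side $1+\eta$ centred at $0$, with $\sum_{k\in\Zb^2}\varpi(x+k)^2=1$. Let $j=(y,\xi)$ run over the pairs
\[
y\in(1+\eta)h\Zb^2,\quad|y|\le b-2h,\qquad\xi\in(2\pi/h)\Zb^2,\quad\eta R\le|\xi|<R,
\]
and set
\[
u_j(x)=h^{-1}\varpi\big((x-y)/h\big)(\cos\xi\cdot x+\sin\xi\cdot x).
\]
These functions are orthonormal, supported in $B_b$, and satisfy the derivative bounds of Lemma \ref{mask}. Moreover
\begin{equation}\label{bern}
\Big\|\sum t_ju_j\Big\|_{H^\beta}^2\le CR^{2\beta}\sum t_j^2 .
\end{equation}
For integer $\beta$ this follows from Leibniz' rule and Parseval's identity on each square. The general case follows by H\"older's inequality. We claim that, uniformly in $j$,
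\begin{equation}\label{packet}
\|u_j\|_{H^\beta}^2=(1+o(1))|\xi|^{2\beta},\qquad
\|T_\mu u_j\|_\nu^2=(1+o(1))\frac{\cosh(2\mu\,y\cdot\xi^\perp/|\xi|)}{|\xi|}.
\end{equation}
The function $u_j$ is a combination of $u^\pm=h^{-1}\varpi((x-y)/h)e^{\pm i\xi\cdot x}$, with coefficients of squared modulus $\frac12$. We have
\begin{gather*}
\|T_\mu u_j\|_\nu^2=\frac1{8\pi^2}\iint|\widetilde u_j(\tau\theta+i\mu\theta^\perp)|^2d\tau\,d\phi,\\
|\widetilde{u^\pm}(\tau\theta+i\mu\theta^\perp)|=h\,e^{\mu y\cdot\theta^\perp}\big|\widetilde\varpi\big(h(\tau\theta\mp\xi)+i\mu h\theta^\perp\big)\big| .
\end{gather*}
Since $\mu h\to0$, the function $\widetilde\varpi(\cdot+i\mu h\theta^\perp)$ tends to $\widetilde\varpi$ in the Schwartz topology, uniformly in $\theta$. Substitute $\xi'=\tau\theta$. There are two sheets, $\theta=\pm\xi'/|\xi'|$, and on each $d\tau d\phi=d\xi'/|\xi'|$. As $e^\mu\le n^{\bar c}$, the contribution of $u^\pm$ outside the disc $|\xi'\mp\xi|\le R^{3/4}$ is $O(n^{-\infty})$. The two discs are disjoint. On each of them $|\xi'|=(1+o(1))|\xi|$, and the weights $e^{2\mu y\cdot\theta^\perp}$ of the two sheets add up to $(2+o(1))\cosh(2\mu y\cdot\xi^\perp/|\xi|)$. Since $\int|\widetilde\varpi|^2=4\pi^2$, the second formula in \eqref{packet} follows. The first follows from the same localization of $\widetilde u_j$.

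\emph{The prior.} Put $I_j=n\cosh(2\mu y\cdot\xi^\perp/|\xi|)/(\varsigma|\xi|)$. Then $I_j\ge n/(\varsigma R)\asymp A_bR^{2\beta+2}\to\infty$. In both cases
\begin{equation}\label{info}
\vartheta^{-2}E\cJ_V(u_j)\le(1+\eta)I_j .
\end{equation}
In case (a) this is \eqref{packet}. In case (b), Lemma \ref{mask} and \eqref{packet} give $E\cJ_V(u_j)\le Cc'I_j+1$, and we fix $c'$ small.

Take the prior \eqref{prior} with $v_j=I_j^{-1}((R/|\xi|)^\beta-1)$. Each $j$ is the centre of a cell of volume $4\pi^2(1+\eta)^2$ in the variables $(y,\xi)$. On this cell the expression defining $I_j$ varies by a factor $1+o(1)$. The cells fill $B_b\times\{\eta R\le|\xi|\le R\}$ up to layers of widths $O(h)$ and $O(1/h)$. These layers are negligible because $h/A_b\to0$. So for every continuous $\Omega$ on $[\eta,1]$,
\begin{equation}\label{riemann}
\sum_jI_j^{-1}\Omega(|\xi|/R)=\frac{vR^3}{2\pi(1+\eta)^2}\Big(\int_\eta^1\Omega(t)t^2dt+o(1)\Big).
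\end{equation}
For $\Omega=t^\beta-t^{2\beta}$ the integral is at most $\frac{\beta}{(\beta+3)(2\beta+3)}$. By \eqref{packet} and the choice of $R$,
\[
\sum_jv_j\|u_j\|_{H^\beta}^2\le(1+\eta)^{-2}Q'+o(1).
\]
Hence $E\|F\|_{H^\beta}^2\le Q/(1+\eta)$ in both cases. By \eqref{bern} and Lemma \ref{mask}, the covariance of $F$ in $\cH^\beta$ has norm at most
\[
CR^{2\beta}\max_jv_j+\frac{C}{nb}\le\frac{C_\eta}{A_bR^2}+\frac{C}{nb},
\]
which is bounded by a negative power of $n$. By \eqref{conc}, $\Pr(F\notin H(\beta,L))=O(n^{-\infty})$.

\emph{The risk.} We may restrict attention to estimators with $\|\hat f\|_2^2\le Q$, by projecting on this ball. For them the event $F\notin H(\beta,L)$ contributes $O(n^{-\infty})$ to the Bayes risk, by \eqref{conc}. The functionals $\ell_j=\langle\cdot,u_j\rangle$ vanish on the range of $V$. Bessel's inequality, Lemma \ref{trees}, Jensen's inequality and \eqref{info} give
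\[
r_{n,2}(\mu)+O(n^{-\infty})\ge\frac1{1+\eta}\sum_j\frac1{v_j^{-1}+I_j}=\frac1{1+\eta}\sum_jI_j^{-1}\big(1-(|\xi|/R)^\beta\big).
\]
Apply \eqref{riemann} with $\Omega=1-t^\beta$, and let $n\to\infty$ and then $\eta\to0$. Since
\[
\frac{vR^3}{2\pi}\int_0^1(1-t^\beta)t^2dt=\frac{vR^3}{2\pi}\cdot\frac{\beta}{3(\beta+3)}=\frac{2\beta+3}{3}Q'R^{-2\beta},
\]
we obtain \eqref{goal}.
\end{proof}

\begin{theorem}\label{lb3}
Assume B1 and let $c>c_*$. For large $n$ and all $\mu\ge c\log n$, the risk $r_{n,2}(\mu)$ is bounded below by a positive constant. If $\beta>1$, so is $r_{n,1}(\mu)$.
\end{theorem}
\begin{proof}
Fix $d\le\frac1{20}$ so small that $b=\sqrt d/2$ satisfies $2c(1-10d-b)>\beta+\frac32$. Let $u=u_0(\cdot/b)$, which is supported in $B_{1/4}$. We apply Lemma \ref{single} with $\ell(f)=\langle f,u\rangle$ or $\ell(f)=f(0)$. It suffices to find a mask with $\Pr(\cJ_V(u)\le C)\ge\frac12$. Fix an integer $p\ge\beta+4$ and put $\bar c=12p+16$.

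Suppose first that $\mu\le\bar c\log n$. Then $D\to\infty$ and $\|T_\mu u\|_\nu\le Ce^{\mu b}$. Lemma \ref{mask} gives
\[
E\cJ_V(u)\le Cn^{\beta+3/2}e^{-2\mu(1-10d-b)}+1\le C .
\]

Now let $\mu>\bar c\log n$. Let $\chi_1$ be smooth, supported in $\frac12<|x|<1$, and equal to $1$ on the annulus $0.6\le|x|\le0.9$. For a small constant $\alpha_0$,
\[
V\mathbf a=\alpha_0\chi_1\sum_{k\in\Zb^2}\mathbf a_k(1+|k|)^{-p}(\cos k\cdot x+\sin k\cdot x)
\]
is a mask. Every smooth real $u'$ supported in the annulus equals $V\mathbf a$ for some $\mathbf a$ with $\|\mathbf a\|\le C\|u'\|_{C^p}$.

For each $i$ with $|s_i|\le\frac14$, put $y_i=s_i\theta_i+\frac34\theta_i^\perp$ and $u'_i=u_0(n^3(\cdot-y_i))$. For $j\ne i$, the probability that $|y_i\cdot\theta_j-s_j|\le n^{-3}$ is at most $n^{-3}$. So with probability at least $1-1/n$ we have $T_\mu u'_i(z_j)=0$ whenever $j\ne i$. Also $T_\mu u'_i(z_i)\ge C^{-1}n^{-3}e^{\mu/2}$ and $|T_\mu u|\le Ce^{\mu/4}$. On this event the function
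\[
u'=\sum_{i:\,|s_i|\le1/4}\frac{T_\mu u(z_i)}{T_\mu u'_i(z_i)}\,u'_i
\]
has the same transform as $u$ at all design points. It is supported in the annulus, and $\|u'\|_{C^p}\le Cn^{3p+4}e^{-\mu/4}\le C$. Hence $\cJ_V(u)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Theorems \ref{ub1}--\ref{lb2}, with $\delta$ so small that $\Delta'=\Delta$. Part (ii) is Theorem \ref{lb3}. In part (iii), $\Delta\to0$ implies $\mu\le(\frac{2\beta+1}{4}+o(1))\log n$. So Theorems \ref{ub2} and \ref{lb2}(a) apply, and their bounds agree because $\cI=\sigma^{-2}$. If $\Delta\to\infty$, use Theorem \ref{lb2}(b) for those $n$ with $\mu\le2c_*\log n$, and Theorem \ref{lb3} for the others. In both cases compare with $P(\sigma^2A(\mu)/n)\asymp N^{-2\beta/(2\beta+3)}$.
\end{proof}

\begin{remark}
The kernel of \cite{Abh} carries the weight $e^{-\mu x\cdot\theta^\perp}$. Its square integrates over $B$ to $\int_B\cosh(2\mu x_1)dx$, which takes the place of $A(\mu)=\int_B\sech(2\mu x_1)dx$ in the variance. Theorem \ref{main} shows that, as long as $\Delta$ stays bounded, this exponential growth comes from the estimator and is not a feature of the problem.
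\end{remark}

\begin{remark}
We have not determined the order of the risk in the window $|\mu|=(c_*+o(1))\log n$. There Theorem \ref{lb2}(b) shows that $r_{n,2}(\mu)=n^{-o(1)}$. Nor have we found the constant when $\Delta\asymp1$. Finally, as in \cite{Abh}, noise of a fixed level is added to the transform \eqref{ert}. The gain from moderate attenuation is a statement about this model, and we make no claim about photon counting models.
\end{remark}

\end{document}
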